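# Kernel PCA with $k^2$ Random Features Can Be Worse than with $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that adding random Fourier features can increase the approximation error of kernel PCA. For the Laplace kernel on $[-1,1]$, the rank-$k$ reconstruction error is asymptotically $\pi^2/8$ times the optimum with $k$ features, $4/3$ times the optimum with $\pi^2k^2/16$ features, and optimal with $\gg k^2$ features. For Matérn kernels and uniform data in any dimension, we find the exact limiting error at and above an explicit threshold on the number of features. On spheres, monotonicity fails for every Matérn kernel.

## 1 Introduction

Kernel principal component analysis (KPCA) represents data by the top $k$ eigenfunctions of a kernel operator (Schölkopf et al., 1998). Random Fourier features (Rahimi and Recht, 2007) reduce it to linear PCA in $m$ dimensions. The number $m$ is usually treated as a budget, with more features buying more accuracy.

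Ullah, Mianjy, Marinov and Arora (2018) analyze this method by lifting its output to $L^2(\rho)$, where $\rho$ is the data distribution. They split the excess risk into an estimation error, which vanishes with unlimited data, and an approximation error $\epsilon_a$, which depends only on the features. Their bound on $\epsilon_a$ decreases with $m$. We ask whether $\epsilon_a$ itself does.

Existing results cannot decide this. Let $\bar\lambda_k$ be the $k$-th eigenvalue of the kernel operator. Sriperumbudur and Sterge (2022) obtain reconstruction errors of optimal order when $m\gtrsim\bar\lambda_k^{-2}$, and ask whether so many features are needed. Spectral approximation at level $\bar\lambda_k$ holds once $m\gtrsim\bar\lambda_k^{-1}\log k$ (Bach, 2017; Avron et al., 2017). The effect we find occurs at $m\asymp\bar\lambda_k^{-1}$, below both ranges. It differs from double descent in regression (Belkin et al., 2019; Liao et al., 2020), where the error peaks when $m$ is close to the sample size. Here the sample size is infinite and there are no labels.

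| Reference | Number of features | Conclusion |
|---|---|---|
| Ullah et al. (2018) | at least order $1/(k\bar\lambda_k^2)$ | needed for their bound to give ratio $O(1)$ |
| Sriperumbudur and Sterge (2022) | $m\gtrsim\bar\lambda_k^{-2}$ | optimal order |
| Bach (2017), Avron et al. (2017) | $m\gtrsim\bar\lambda_k^{-1}\log k$ | spectral approximation |
| **Theorem 4.1(a)** | $m\sim\tau/\bar\lambda_k$, $\tau\ge\tau_c$ | exact ratio, explicit at $\tau_c$ |
| **Theorem 4.1(c)** | $k\le m\ll1/\bar\lambda_k$ | exact ratio on cubes |

*Table 1: Guarantees for rank-$k$ KPCA with independently sampled frequencies. The ratio is the reconstruction error divided by its optimal value.*

Our contributions are the following.

1. We determine the limiting spectrum of the feature covariance at the scale $1/m$, and locate a sharp threshold $\tau_c$ for $m\bar\lambda_k$.
2. We compute the limiting reconstruction error at and above the threshold. At the threshold it has a closed form that is independent of the domain.
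3. We prove that the approximation error is not monotone in $m$. On a sphere, $k$ features are asymptotically optimal, while a small multiple of $1/\bar\lambda_k$ features is not.
4. As the main tool, we find all atoms of the density of states of a Poisson system of exponentials, in every dimension.

Section 2 states the problem, Section 3 introduces the limiting operator, and Section 4 gives the results. Proofs are in the appendix.

## 2 Problem setup

**Assumption 2.1.** The kernel is $K(x,x')=\int e^{i\omega\cdot(x-x')}p(\omega)\,d\omega$, where $p$ is an even, continuous, positive probability density on $\mathbb R^d$, and
$$p(\omega)\sim c_0|\omega|^{-d-\alpha}\quad\text{as }|\omega|\to\infty$$
for some $c_0,\alpha>0$. Except where a sphere is specified, $\rho$ is uniform on a compact set $\mathcal X\subset\mathbb R^d$ with positive volume and boundary of measure zero. We put $\beta=\alpha/d$.

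The Matérn kernel of smoothness $\alpha/2$ satisfies this assumption. The Laplace kernel $e^{-|x-x'|}$ has $\alpha=1$.

For even $m\ge k$, draw $\omega_1,\dots,\omega_{m/2}$ independently from $p$. We use the sine–cosine features
$$z(x)=\sqrt{2/m}\,(\cos\omega_j\cdot x,\ \sin\omega_j\cdot x)_{j\le m/2}\in\mathbb R^m .$$
Following Ullah et al., define $A:\mathbb R^m\to L^2(\rho)$ by $Av=\langle z(\cdot),v\rangle$. The feature covariance is $\mathrm C_m=A^*A$. The operator $L_m=AA^*$ approximates the integral operator $L$ of $K$, whose eigenvalues are $\bar\lambda_1\ge\bar\lambda_2\ge\cdots$.

Write $P^k_D$ for a projection onto $k$ leading eigenvectors of $D$, with ties broken arbitrarily. With unlimited data, PCA on the features returns $P^k_{\mathrm C_m}$, whose lift through $A$ is $P^k_{L_m}$. Define
$$\mathcal R(P)=\operatorname{tr}((I-P)L),\qquad \mathcal R_k=\sum_{j>k}\bar\lambda_j .$$
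The polar factor of the inclusion of the RKHS into $L^2(\rho)$ identifies $L$ with the RKHS covariance operator, so $\mathcal R$ is the usual reconstruction error. The approximation error of Ullah et al. is $\epsilon_a=\mathcal R(P^k_{L_m})-\mathcal R_k$. We study
$$r_{k,m}=\frac{\mathcal R(P^k_{L_m})}{\mathcal R_k}=1+\frac{\epsilon_a}{\mathcal R_k}$$
as $k\to\infty$, with $K$ and $\rho$ fixed.

## 3 Mathematical Preliminaries and Notation

We complexify $L^2(\rho)$, take inner products linear in the second argument, and write $(f\otimes g)h=\langle g,h\rangle f$. The unit ball has volume $v_d$. Constants $C,c>0$ do not depend on $k$ or $m$. "With high probability" means with probability tending to one.

**Plane waves.** Let $e_\omega(x)=e^{i\omega\cdot x}$ and $S=\{\pm\omega_j\}$. Put
$$d\ell(\omega)=\frac{|\mathcal X|}{(2\pi)^d}\,d\omega,\qquad \sigma(\omega)=\frac{(2\pi)^d}{|\mathcal X|}\,p(\omega).$$
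By Plancherel's theorem and the definitions,
$$I=\int e_\omega\otimes e_\omega\,d\ell,\qquad L=\int\sigma(\omega)\,e_\omega\otimes e_\omega\,d\ell,\qquad G:=mL_m=\sum_{\omega\in S}e_\omega\otimes e_\omega. \tag{1}$$
Thus $\ell$ counts dimensions in frequency space, and $S$ has $m\sigma(\omega)$ points per dimension near $\omega$.

**The true spectrum.** Widom's theorem (1963) gives $\#\{j:\bar\lambda_j>t\}\sim\ell\{\sigma>t\}$ as $t\downarrow0$. We use the radial coordinate
$$y(\omega)=k^{-1}\ell\{\omega':|\omega'|\le|\omega|\},$$
under which $\ell$ becomes $k\,dy$. Widom's theorem implies
$$\bar\lambda_k\asymp k^{-1-\beta},\qquad \mathcal R_k\sim k\bar\lambda_k/\beta,\qquad \sigma(\omega)\sim\bar\lambda_k\,y(\omega)^{-1-\beta}, \tag{2}$$
the last uniformly on $\{y\ge\varepsilon\}$ for each $\varepsilon>0$.

**The Poisson operator.** Let $\Lambda$ be a Poisson process of intensity $u\,d\ell$, where $u>0$. For fixed $f$, the sum $\sum_{\omega\in\Lambda}|\langle e_\omega,f\rangle|^2$ has mean $u\|f\|^2$. This quadratic form is therefore almost surely densely defined. By monotone convergence of forms (Simon, 1978), it defines a self-adjoint operator $G_\Lambda\ge0$, and the sums over $|\omega|\le T$ converge to $G_\Lambda$ in the strong resolvent sense.

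**Definition 3.1.** The *density of states* $\nu_u$ is the probability measure $\nu_u(E)=\mathbb E\langle e_0,\mathbf 1_E(G_\Lambda)e_0\rangle$. For $0<\tau<\infty$, put $u(y)=\tau y^{-1-\beta}$ and define, for $t\ge0$,
$$\mathcal N(t)=\int_0^\infty\nu_{u(y)}((t,\infty))\,dy,\qquad \Psi(t)=\beta\int_0^\infty\nu_{u(y)}([0,t])\,y^{-1-\beta}\,dy .$$

The measure $\nu_u$ is a continuous counterpart of the limiting spectrum of random Vandermonde matrices (Ryan and Debbah, 2009; Tucci and Whiting, 2011).

## 4 Main Results

**Theorem 4.1 (Main Theorem).** *Suppose $m\bar\lambda_k\to\tau\in[0,\infty]$, and let $\tau_c=(\beta/(1+\beta))^{1+\beta}$. The following limits hold in probability.*

*(a) If $\tau_c\le\tau<\infty$, the equation $\mathcal N(t)=1$ has a solution $t_*\ge0$, and $r_{k,m}\to\Psi(t_*)>1$. In particular, if $\tau=\tau_c$, then*
$$r_{k,m}\to\Big(1+\frac1\beta\Big)^{\beta}\,\frac{1+\beta}{1+2\beta}.$$

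*(b) If $\tau>0$, then $r_{k,m}$ is bounded in probability. If $\tau=\infty$, then $r_{k,m}\to1$.*

*(c) If $\tau=0$ and $\mathcal X=[-1,1]^d$, then*
$$r_{k,m}\to\Gamma:=\frac{\pi^\alpha}{(d!\,v_d)^{\beta}}\ \mathbb E\Big(\sum_{i=1}^d|\vartheta_i|\sqrt{1-x_i^2}\Big)^{\alpha},$$
*where $x\sim\rho$, and $\vartheta$ is independent of $x$ and uniform on the unit sphere.*

Part (a) is the central result. Part (b) follows from a standard second-moment argument for PCA (compare Reiß and Wahl, 2020). Evaluating the constants answers our question.

**Corollary 4.2 (Laplace kernel).** *For $K(x,x')=e^{-|x-x'|}$ on $[-1,1]^d$, the limits of $r_{k,m}$ are:*

| $d$ | $\tau=0$ | $\tau=\tau_c$ | $\tau=\infty$ |
|---|---|---|---|
| 1 | $\pi^2/8\approx1.234$ | $4/3\approx1.333$ | 1 |
| 2 | $\sqrt{\pi/2}\approx1.253$ | $3\sqrt3/4\approx1.299$ | 1 |
| 3 | $3\pi^{5/3}/16\approx1.264$ | $4^{4/3}/5\approx1.270$ | 1 |

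For $d=1$ we have $\bar\lambda_k\sim4/(\pi k)^2$ and $\tau_c=1/4$. Enlarging a set of $k$ features to $\pi^2k^2/16$ features therefore raises $\epsilon_a$ by about 43%, with high probability.

On spheres, the failure occurs at every smoothness and in every dimension.

**Theorem 4.3 (Spheres).** *Let $K$ be a Matérn kernel, and let $\rho$ be uniform on the unit sphere of $\mathbb R^d$, $d\ge2$. If $m\bar\lambda_k\to0$, then $r_{k,m}\to1$ in probability. There is $\tau_0>0$ such that, if $m\bar\lambda_k\to\tau\in(0,\tau_0)$, then $1/(r_{k,m}-1)$ is bounded in probability.*

These results have two limitations. We do not determine the limit for $0<\tau<\tau_c$, or locate the worst value of $\tau$. Also, they concern the population problem in exact arithmetic. When $\tau=0$, the eigenvalue $\lambda_k(\mathrm C_m)$ is extremely small, so computing the lifted projection requires high precision.

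**Error Decomposition:** By (1), every finite-rank projection $P$ satisfies
$$\operatorname{rank}P=\int\|Pe_\omega\|^2\,d\ell,\qquad \mathcal R(P)=\int(1-\|Pe_\omega\|^2)\,\sigma\,d\ell. \tag{3}$$
The best use of $k$ dimensions is to fill the ball $\{y<1\}$. Intuitively, an isolated high-frequency feature is almost an eigenfunction of $L_m$ with eigenvalue $1/m$. It can therefore occupy one of the $k$ dimensions while explaining almost no variance. The next two lemmas quantify this loss.

**The local spectrum:** Near radius $y$, the set $S$ resembles a Poisson process with $u(y)$ points per dimension. Counting suggests that these points span at most a fraction $\min(1,u)$ of the dimensions. They attain this bound.

**Lemma 4.4 (Atoms).** *For every $u>0$, we have $\nu_u(\{0\})=(1-u)_+$, and $\nu_u$ has no atom in $(0,\infty)$.*

The proof combines a resolvent identity of the Marchenko–Pastur type with ergodicity and analyticity. Bordenave et al. (2011) use resolvent identities to compute atoms for sparse graphs. Chistyakov et al. (2001) use ergodic operators to study completeness of random exponentials in Fock space.

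**Lemma 4.5 (Spectral projections).** *Suppose $m\bar\lambda_k\to\tau\in(0,\infty)$, and let $P_t=\mathbf 1_{(t,\infty)}(G)$. For every $t>0$, in probability,*
$$k^{-1}\operatorname{rank}P_t\to\mathcal N(t),\qquad \mathcal R(P_t)/\mathcal R_k\to\Psi(t).$$
*Both $\mathcal N$ and $\Psi$ are finite and continuous on $[0,\infty)$, and $\mathcal N(0)=(\tau/\tau_c)^{1/(1+\beta)}$.*

In particular, $m\lambda_k(\mathrm C_m)$ tends to zero when $\tau<\tau_c$, and stays away from zero when $\tau>\tau_c$.

**Few features:** Let $\Pi_N$ project onto the polynomials of degree at most $N$ in $L^2(\rho)$, and let $D_N$ be its rank.

**Lemma 4.6 (Polynomial regime).** *On the cube, or in the setting of Theorem 4.3, suppose $m\bar\lambda_k\to0$. Let $N$ be maximal with $D_N\le k$, and fix $\eta\in(0,1/2)$. With high probability,*
$$\|(I-P^k_{L_m})\,\Pi_{\lfloor(1-\eta)N\rfloor}\|\le e^{-N}.$$

The closest earlier results are the approximation rates and singular-value bounds of Ming and Yu (2025, 2026), and the polynomial eigenvectors of kernel matrices in the flat limit (Barthelmé and Usevich, 2021). The factor $\sqrt{1-x^2}$ in $\Gamma$ also appears in polynomial approximation of Brownian motion (Habermann, 2021).

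# Appendix

Sections A, B and C prove Lemmas 4.4, 4.5 and 4.6. Section D proves the main theorem, Section E treats spheres, and Section F collects auxiliary results.

## A Structural Results for the Poisson Operator

Translating $\Lambda$ by $\omega$ conjugates $G_\Lambda$ by multiplication by $e_\omega$, and preserves its law. We call this stationarity. For $s\in\mathbb C\setminus(-\infty,0]$, put
$$R=(G_\Lambda+s)^{-1},\qquad g(s)=\langle e_0,Re_0\rangle.$$
The Sherman–Morrison formula gives
$$\frac{g}{1+g}=\langle e_0,(G_\Lambda+e_0\otimes e_0+s)^{-1}e_0\rangle. \tag{4}$$
Hence $|1+g|^{-1}$ is bounded by a constant depending only on $s$. The same holds for any nonnegative operator and any unit vector.

**Proposition A.1.** $\ 1-s\,\mathbb Eg=u\,\mathbb E\dfrac{g}{1+g}$.

*Proof.* Let $R_T$ be the resolvent formed from the points with $|\omega|\le T$. Then
$$1-s\langle e_0,R_Te_0\rangle=\sum_{\omega\in\Lambda,\ |\omega|\le T}\langle e_0,e_\omega\rangle\langle e_\omega,R_Te_0\rangle .$$
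In each term, remove $\omega$ from the resolvent by Sherman–Morrison. Mecke's formula for Poisson processes then gives
$$1-s\,\mathbb E\langle e_0,R_Te_0\rangle=u\int_{|\omega|\le T}\mathbb E\,\frac{\langle e_0,e_\omega\rangle\langle e_\omega,R_Te_0\rangle}{1+\langle e_\omega,R_Te_\omega\rangle}\,d\ell .$$
By (1), the two factors in the numerator have $L^2(\ell)$ norms $1$ and $\|R_Te_0\|\le C_s$. Cauchy–Schwarz makes the tails of the integral small uniformly in $T$, and bounded convergence applies on compact sets. We may therefore let $T\to\infty$.

Translate by $-\omega$ inside the expectation. By stationarity, the right side becomes
$$u\,\mathbb E\,\frac{\int\langle e_0,Re_{-\omega}\rangle\langle e_{-\omega},e_0\rangle\,d\ell}{1+g}.$$
The numerator equals $g$ by (1). ∎

*Proof of Lemma 4.4.* Let $\mu$ be the spectral measure of $G_\Lambda$ at $e_0$, so that $\nu_u=\mathbb E\mu$. We first show that, for fixed $t\ge0$,
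$$\nu_u(\{t\})>0\quad\Longrightarrow\quad\mu(\{t\})>0\ \text{ almost surely}. \tag{5}$$
The event that $t$ is an eigenvalue of $G_\Lambda$ is translation invariant. If $\nu_u(\{t\})>0$, it has positive probability, and hence probability one by ergodicity of $\Lambda$. Let $f$ be a corresponding eigenfunction. Since $\mathcal X$ is bounded, $\omega\mapsto\langle f,e_\omega\rangle$ is real analytic, and by (1) it is not identically zero. Thus $\langle e_\omega,\mathbf 1_{\{t\}}(G_\Lambda)e_\omega\rangle>0$ for almost every $\omega$. Fubini's theorem and stationarity give (5).

Suppose $t>0$ is an atom. Take $s=-t+i\eta$, multiply Proposition A.1 by $i\eta$, and let $\eta\downarrow0$. The left side tends to $t\,\nu_u(\{t\})>0$. By (5), $|g|\ge\mu(\{t\})/\eta\to\infty$ almost surely, so $\eta g/(1+g)\to0$. This quantity has modulus at most one by (4). The right side therefore tends to zero, a contradiction.

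Now let $s\downarrow0$ along the reals. We obtain
$$1-\nu_u(\{0\})=u\lim_{s\downarrow0}\mathbb E\frac g{1+g}\le u .$$
If $\nu_u(\{0\})=0$, this forces $u\ge1$. If $\nu_u(\{0\})>0$, then $g\to\infty$ almost surely by (5), and equality holds. In both cases $\nu_u(\{0\})=(1-u)_+$. ∎

## B Reduction to the Poisson Operator

Throughout this section, $m\bar\lambda_k\to\tau\in(0,\infty)$. For $s>0$ and $D\ge0$, write $W_s(D)=s(D+s)^{-1}$.

### B.1 Two deterministic estimates

**Lemma B.1.** *Let $G_{\le\varepsilon}$ be the part of $G$ with $y(\omega)\le\varepsilon$. For fixed $s,\varepsilon>0$ and every finite-rank $D\ge0$,*
$$\operatorname{tr}\,[W_s(D)-W_s(D+G_{\le\varepsilon})]\le C\varepsilon k+o(1),$$
*where $C$ depends only on $\mathcal X$. The operator in brackets is nonnegative.*

*Proof.* These frequencies have norm at most $C(\varepsilon k)^{1/d}$. By Fact F.1, their plane waves are within $e^{-n}$ of the range of $\Pi_n$, for some $n\asymp(\varepsilon k)^{1/d}$. Replacing $G_{\le\varepsilon}$ by $\Pi_nG_{\le\varepsilon}\Pi_n$ changes it by at most $2me^{-n}=o(1)$ in trace norm. By the resolvent identity, the displayed trace changes by $o(1)$. After the replacement, the operator in brackets lies between $0$ and $I$ and has rank at most $D_n\le C\varepsilon k$. ∎

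**Lemma B.2.** *Let $G_1,G_2\ge0$ have finite rank, and let $0\le B\le I$ be trace class. Then*
$$0\le\operatorname{tr}B\,[W_s(G_1)-W_s(G_1+G_2)]\le\sqrt{\frac{\operatorname{tr}B}{s}}\left(\sqrt{\operatorname{tr}G_2B}+\sqrt{\frac{\operatorname{tr}G_2G_1}{s}}\right).$$

*Proof.* With $R=(G_1+G_2+s)^{-1}$, the trace equals
$$\operatorname{tr}\big(B^{1/2}RG_2^{1/2}\cdot G_2^{1/2}W_s(G_1)B^{1/2}\big).$$
We have $\|RG_2^{1/2}\|\le s^{-1/2}$. Also $W_s(G_1)=I-G_1^{1/2}E$, where $E=G_1^{1/2}(G_1+s)^{-1}$ has norm at most $s^{-1/2}$. Apply Cauchy–Schwarz and the triangle inequality in the Hilbert–Schmidt norm. ∎

### B.2 The local limit

**Proposition B.3.** *The map $u\mapsto\nu_u$ is weakly continuous. For $0<y_1<y_2<\infty$, $t>0$ and continuous $h$, in probability,*
$$\frac1k\int_{y_1<y<y_2}h(y)\,\|P_te_\omega\|^2\,d\ell\ \to\ \int_{y_1}^{y_2}h(y)\,\nu_{u(y)}((t,\infty))\,dy .$$

*Proof.* Fix $s>0$ and put $H(u)=\int\frac s{\lambda+s}\,d\nu_u(\lambda)$. We first prove
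$$\frac1k\int_{y_1<y<y_2}\langle e_\omega,W_s(G)e_\omega\rangle\,d\ell\to\int_{y_1}^{y_2}H(u(y))\,dy. \tag{6}$$

*Removing low frequencies.* Fix $0<\varepsilon<y_1$ and replace $G$ by $G'=G-G_{\le\varepsilon}$. By Lemma B.1 and (1), the left side changes by at most $C\varepsilon+o(1)$. By (2), the remaining points have intensity at most $U\,d\ell$ for some constant $U=U(\varepsilon)$.

*Decoupling.* Partition frequency space into a grid of cubes of side $T$, symmetric about the origin. Cubes meeting the boundary of the annulus contribute $o(1)$ to (6). For a cube $Q$ inside it, let $B_Q=\int_Qe_\omega\otimes e_\omega\,d\ell$, and let $G_Q$ be the part of $G$ with frequencies in $Q$.

The function $\chi(\omega)=|\langle e_0,e_\omega\rangle|^2$ has $\ell$-integral one and vanishes at infinity. By dominated convergence,
$$\delta_T:=\frac1{\ell(Q)}\int_Q\int_{Q^c}\chi(\omega-\omega')\,d\ell(\omega')\,d\ell(\omega)\to0\quad\text{as }T\to\infty .$$
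Since different pairs $\pm\omega_j$ are independent,
$$\mathbb E\operatorname{tr}(G'-G_Q)B_Q\le U\ell(Q)\delta_T,$$
$$\mathbb E\operatorname{tr}(G'-G_Q)G_Q\le U^2\ell(Q)\delta_T+U\ell(Q)\sup_{\omega\in Q}\chi(2\omega).$$
The supremum tends to zero as $k\to\infty$, uniformly in $Q$. By Lemma B.2, replacing $\operatorname{tr}B_QW_s(G')$ with
$$X_Q=\operatorname{tr}B_QW_s(G_Q)$$
costs at most $\ell(Q)(C_{s,U}\sqrt{\delta_T}+o(1))$ in expectation.

*Averaging.* The variable $X_Q\in[0,\ell(Q)]$ depends only on the positions of the points of $S\cap Q$ relative to $Q$. Let $y_Q$ be the value of $y$ at the center of $Q$. By (2) and Poisson approximation of the binomial, $S\cap Q$ is within $o(1)$ in total variation of a Poisson process of intensity $u(y_Q)\,d\ell$ on $Q$, uniformly in $Q$. For $Q'\ne\pm Q$, the two processes are jointly within $o(1)$ of independent Poisson processes. Chebyshev's inequality gives
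$$\frac1k\sum_QX_Q\to\int_{y_1}^{y_2}H_T(u(y))\,dy,\qquad H_T(u)=\frac{\mathbb E\operatorname{tr}B_QW_s(G_{\Lambda\cap Q})}{\ell(Q)}.$$
Here $H_T$ is continuous, because the law of $\Lambda\cap Q$ is continuous in $u$ in total variation.

*Identifying the limit.* Apply Lemma B.2 in the same way to finite truncations of $\Lambda$, and pass to the strong resolvent limit. Stationarity gives $\mathbb E\operatorname{tr}B_QW_s(G_\Lambda)=\ell(Q)H(u)$. Hence $|H_T(u)-H(u)|\le C_{s,U}\sqrt{\delta_T}$ for $u\le U$. In particular, $H$ is continuous. Letting $k\to\infty$, then $T\to\infty$, then $\varepsilon\to0$ proves (6).

The constants and the functions $\lambda\mapsto s/(\lambda+s)$ span a dense subspace of $C([0,\infty])$. Continuity of $H$ therefore gives weak continuity of $\nu_u$, and (6) gives weak convergence in probability of the spectral measures integrated over the annulus. By Lemma 4.4, the limit has no atom at $t$. This proves the claim for $h=1$. Approximation by step functions gives the general case. ∎

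### B.3 Proof of Lemma 4.5

It remains to control the regions $y\le y_1$ and $y\ge y_2$ in (3).

*Rank.* The inner region contributes at most $y_1k$. For the outer region, let $B=\int_{y\ge y_2}e_\omega\otimes e_\omega\,d\ell$. Since $P_t\le2(I-W_t(G))$ and $I-W_t(G')\le G'/t$, Lemma B.1 gives
$$\operatorname{tr}BP_t\le(2/t)\operatorname{tr}BG'+C\varepsilon k+o(1).$$
We have $\langle e_\omega,Be_\omega\rangle\le1$ everywhere. This quantity tends to zero uniformly on $\{y\le y_2/2\}$, because $\chi$ is integrable. Thus
$$k^{-1}\,\mathbb E\operatorname{tr}BG'\le\int_{y_2/2}^\infty u(y)\,dy+o(1).$$
Taking $\varepsilon,y_1$ small and $y_2$ large proves the first limit.

*Reconstruction error.* By (2), the outer region contributes at most $(y_2^{-\beta}+o(1))\mathcal R_k$. For the inner region, put
$$L_{\rm in}=\int_{y\le y_1}\sigma\,e_\omega\otimes e_\omega\,d\ell,\qquad Z_j=e_{\omega_j}\otimes e_{\omega_j}+e_{-\omega_j}\otimes e_{-\omega_j}.$$
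Since $0\le Z_j\le2I$,
$$W_t(G)\le W_t(G-Z_j)\le(1+2/t)\,W_t(G).$$
The operator $G-Z_j$ is independent of $\omega_j$, so
$$\begin{aligned}
m\,\mathbb E\operatorname{tr}L_{\rm in}W_t(G)
&\le\sum_j\mathbb E\big[\mathbf 1_{y(\omega_j)\le y_1}\operatorname{tr}Z_jW_t(G-Z_j)\big]\\
&\le(t+2)\,\mathbb E\operatorname{tr}G_{\le y_1}(G_{\le y_1}+t)^{-1}\\
&\le(t+2)(Cy_1k+o(1)).
\end{aligned}$$
The last step is Lemma B.1 with $D=0$. Now $I-P_t\le2W_t(G)$ and $m\mathcal R_k\sim k\tau/\beta$. The inner region therefore contributes at most $C_{t,\tau}y_1+o(1)$ to $\mathbb E\mathcal R(P_t)/\mathcal R_k$. Applying Proposition B.3 on smaller annuli gives the same bound for the part of $\Psi(t)$ over $(0,y_1)$. This proves that $\Psi(t)$ is finite, and proves the second limit.

Continuity of $\mathcal N$ and $\Psi$ follows from Lemma 4.4 and dominated convergence. Finally, with $y_0=\tau^{1/(1+\beta)}$, Lemma 4.4 gives
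$$\mathcal N(0)=\int_0^\infty\min(1,u(y))\,dy=y_0\Big(1+\frac1\beta\Big),\qquad \Psi(0)=y_0^{-\beta}\,\frac{1+\beta}{1+2\beta}. \tag{7}$$
∎

## C The Polynomial Regime

### C.1 Proof of Lemma 4.6

Let $d'=d$ on the cube and $d'=d-1$ on the sphere. Then $D_N\sim cN^{d'}$, and the even and odd polynomials each account for $(1+o(1))D_N/2$ dimensions. By (2) and Fact F.4, $\bar\lambda_k\asymp N^{-\alpha}/k$. Thus
$$1\le\Omega:=(m/k)^{1/\alpha}=o(N).$$
Put $P=P^k_{L_m}$, $N_0=\lfloor(1-\eta)N\rfloor$, $N_1=\lfloor(1-\eta/2)N\rfloor$ and $\delta=\eta/16$. For large $k$, each parity class in the range of $\Pi_{N_1}$ has dimension at most $(1-6\delta)k/2$.

*Sorting the frequencies.* We have $p(\omega)\asymp(1+|\omega|)^{-d-\alpha}$. Choose a constant $M\ge1$ with $m\,\mathbb P(|\omega|>M\Omega)\le\delta k$. Choose $a\ge0$ with $\mathbb P(|\omega|>a)=k/m$, so that $1+a\ge c\Omega$.

The shell $\{a<|\omega|\le M\Omega\}$ has probability at least $(1-\delta)k/m$. Conditionally on this shell, $\xi=\omega/\Omega$ lies in the ball of radius $M$ and has density at most $C$. With high probability, the number $n$ of $\omega_j$ in the shell is at least $(1-2\delta)k/2$, and at most $2\delta k$ points of $S$ have norm above $M\Omega$. We condition on which indices fall in these two regions.

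*All features are close to the range of $P$.* For $|\omega|\le M\Omega$, the Taylor polynomial of degree $N_1$ approximates $e_\omega$ within $\Delta=C^N(\Omega/N)^{N_1}$, by Fact F.1. The polynomials of degree at most $N_1$ and the remaining plane waves span at most $(1-4\delta)k$ dimensions. The min–max principle gives $\lambda_{k+1}(L_m)\le\Delta^2$. Hence
$$\|(I-P)e_\omega\|\le\|(I-P)G(I-P)\|^{1/2}\le\sqrt m\,\Delta\qquad(\omega\in S). \tag{8}$$

*Representing polynomials.* Let $V$ be the space of real even polynomials in the range of $\Pi_{N_1}$. Let $c_\omega\in V$ be the Taylor polynomial of $\cos\omega\cdot x$. For $\psi\in V^*$, the function $\xi\mapsto\psi(c_{\Omega\xi})$ is a polynomial with coefficients $\pm\Omega^{|\gamma|}\psi(x^\gamma)/\gamma!$, over even $|\gamma|\le N_1$. Their largest modulus defines a norm $\|\psi\|$.

Take $b=6^{-1/(4\delta)}$. By Fact F.2 and the density bound, there is $C$ such that every $\psi\ne0$ satisfies
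$$\mathbb P\big(|\psi(c_{\Omega\xi})|\le C^{-N}\|\psi\|\big)\le b .$$
Since $n-\dim V\ge4\delta n$, Lemma F.3 shows that, with probability at least $1-2^{1-n}$,
$$\|\psi\|\le C^N\max_j|\psi(c_{\omega_j})|\quad\text{for all }\psi\in V^*,$$
where $j$ ranges over the shell.

Let $f$ be an even polynomial of degree at most $N_0$ with $\|f\|\le1$. The coefficient bound in Fact F.2 and the inequality $\gamma!\le N^{|\gamma|}$ give
$$|\psi(f)|\le C^N(N/\Omega)^{N_0}\max_j|\psi(c_{\omega_j})| .$$
By duality, $f=\sum_ja_jc_{\omega_j}$ with $\sum_j|a_j|\le C^N(N/\Omega)^{N_0}$. Using (8), and the fact that $m$ is polynomially bounded in $N$,
$$\|(I-P)f\|\le C^N(N/\Omega)^{N_0}(1+\sqrt m)\Delta\le C_1^N(\Omega/N)^{N_1-N_0}.$$
This is eventually below $e^{-N}/2$. The same argument with sines handles odd polynomials. ∎

**Corollary C.1.** *With $\Pi=\Pi_{N_0}$, with high probability,*
$$\mathcal R(\Pi)-e^{-N}-(k-D_{N_0})\,\|(I-\Pi)L(I-\Pi)\|\ \le\ \mathcal R(P)\ \le\ \mathcal R(\Pi)+e^{-N}.$$

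*Proof.* Write $P=P'+P''$, where $P'$ projects onto the range of $P\Pi$. Then $P''\Pi=0$ and $\operatorname{rank}P'=D_{N_0}$. As the ranks agree, $\|P'-\Pi\|=\|(I-P')\Pi\|\le e^{-N}$. Since $\operatorname{tr}L=1$, we get $|\mathcal R(P')-\mathcal R(\Pi)|\le e^{-N}$. Finally, $0\le\operatorname{tr}P''L\le(k-D_{N_0})\|(I-\Pi)L(I-\Pi)\|$. ∎

### C.2 The reconstruction error of polynomials

**Lemma C.2.** *On $[-1,1]^d$, we have $\|(I-\Pi_N)L(I-\Pi_N)\|\le CN^{-d-\alpha}$ and*
$$N^\alpha\mathcal R(\Pi_N)\to J:=c_0\iint_{\|\mathsf s\xi\|_1>1}|\xi|^{-d-\alpha}\,d\xi\,d\rho(x)=\frac{c_0\,d\,v_d}{\alpha}\,\mathbb E\|\mathsf s\vartheta\|_1^\alpha,$$
*where $\mathsf s=\operatorname{diag}\big(\sqrt{1-x_i^2}\big)$.*

*Proof.* If $\Pi_Nf=0$ and $\|f\|=1$, Fact F.1 gives $|\langle e_\omega,f\rangle|\le e^{-N}$ for $|\omega|\le cN$. By (1),
$$\langle f,Lf\rangle\le e^{-2N}+\sup_{|\omega|>cN}\sigma(\omega),$$
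which proves the first claim.

Write $x=\cos\theta$ coordinatewise, with $\theta\in[0,\pi]^d$. Let $\varphi\in C_c^\infty(\mathbb R^d)$ take values in $[0,1]$, be even in each coordinate, and be constant near zero. Write $\varphi(\xi)=\int\check\varphi(v)e^{i\xi\cdot v}dv$, and define
$$(V_\varphi f)(\cos\theta)=\int\check\varphi(v)\,f(\cos(\theta+v/N))\,dv .$$
This operator multiplies the tensor Chebyshev polynomial of index $\gamma$ by $\varphi(\gamma/N)$.

Put $a_N(x,\omega)=(V_\varphi e_\omega)(x)/e_\omega(x)$. Dominated convergence gives $a_N(x,N\xi)\to\varphi(\mathsf s\xi)$. All moments of $\check\varphi$ of positive order vanish, so Taylor's theorem gives, for every integer $j\ge1$,
$$|a_N(x,\omega)-\varphi(0)|\le C_j\min\{1,((1+|\omega|)/N)^j\}.$$
Take $j>\alpha$. In the two integrals below, the region $|\omega|\le1$ then contributes $O(N^{\alpha-j})$. On the rest, the bound justifies dominated convergence after the substitution $\omega=N\xi$.

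*Upper bound.* Let $\varphi$ equal one near zero and be supported in $\{\|\xi\|_1<1\}$. Then $V_\varphi e_\omega$ has degree at most $N$, so
$$N^\alpha\mathcal R(\Pi_N)\le N^\alpha\iint|1-a_N|^2p\,d\omega\,d\rho\to c_0\iint(1-\varphi(\mathsf s\xi))^2|\xi|^{-d-\alpha}d\xi\,d\rho .$$
The right side tends to $J$ as $\varphi$ increases to the indicator of that set.

*Lower bound.* Let $\varphi$ be supported in $\{\|\xi\|_1>1\}$. Let $\varpi$ be the product arcsine measure, and let $w$ be a polynomial with $0\le w\le d\rho/d\varpi$ on the cube. For large $N$, the function $h=V_\varphi e_\omega$ is $\varpi$-orthogonal to $wq$ for every polynomial $q$ of degree at most $N$. Therefore
$$\|e_\omega-q\|^2\ge\int\big(2\operatorname{Re}[(e_\omega-q)\bar h]-|h|^2\big)w\,d\varpi=\int(2\operatorname{Re}a_N-|a_N|^2)\,w\,d\varpi .$$
Integrating against $p$ gives
$$\liminf N^\alpha\mathcal R(\Pi_N)\ge c_0\iint(2\varphi-\varphi^2)(\mathsf s\xi)\,|\xi|^{-d-\alpha}d\xi\ w\,d\varpi .$$
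We have $d\rho/d\varpi=\prod_i\frac\pi2\sqrt{1-x_i^2}$. Multiplying the Taylor partial sums of $(1-x_i^2)^{-1/2}$ by $1-x_i^2$ gives admissible weights $w$ increasing to this density. Let $\varphi$ also increase to the indicator of $\{\|\xi\|_1>1\}$. The bound tends to $J$. ∎

## D Proof of the Main Theorem

Write $P=P^k_{L_m}$.

**Part (a).** By Lemma 4.5, $\mathcal N$ is continuous and $\mathcal N(0)\ge1$. By dominated convergence, $\mathcal N(t)\to0$ as $t\to\infty$. Let $t_*$ be the largest solution of $\mathcal N(t)=1$. All solutions give the same value of $\Psi$, since $\nu_{u(y)}$ has no mass between them for almost every $y$.

For $t>t_*$, we have $\operatorname{rank}P_t<k$ with high probability, and then $P_t\le P$. This gives $r_{k,m}\le\Psi(t)+o_{\mathbb P}(1)$.

For the lower bound, $P-P_t$ has rank $(1-\mathcal N(t)+o_{\mathbb P}(1))k$. Restrict the second integral in (3) to an annulus, and use (2) and Proposition B.3:
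$$r_{k,m}\ge\beta\int_{y_1}^{y_2}\nu_{u(y)}([0,t])\,y^{-1-\beta}dy-\beta y_1^{-1-\beta}(1-\mathcal N(t))-o_{\mathbb P}(1).$$
Let $t\downarrow t_*$, and then $y_1\to0$ and $y_2\to\infty$. Together the two bounds give $r_{k,m}\to\Psi(t_*)$.

The function $F(y)=\nu_{u(y)}((t_*,\infty))$ takes values in $[0,1]$ and has integral one. Hence
$$\Psi(t_*)-1=\beta\int_0^\infty(\mathbf 1_{y<1}-F(y))(y^{-1-\beta}-1)\,dy .$$
The integrand is nonnegative, and the integral vanishes only if $F=\mathbf 1_{y<1}$ almost everywhere. But $F$ is continuous by Lemma 4.4 and Proposition B.3. Thus $\Psi(t_*)>1$.

At $\tau=\tau_c$, zero is a solution of $\mathcal N(t)=1$, and $y_0=\beta/(1+\beta)$. Equation (7) gives the stated value.

**Part (b).** Put $P_*=P^k_L$, $\lambda=\bar\lambda_k$, $\Sigma=\mathcal R_k+k\lambda$ and $Y=\|(L_m-L)(L+\lambda)^{-1/2}\|_{HS}$. The operator $L_m$ is an average of $m/2$ independent operators between $0$ and $I$, each with mean $L$. Therefore
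$$\mathbb EY^2\le\frac2m\operatorname{tr}L(L+\lambda)^{-1}\le\frac{2\Sigma}{m\lambda}.$$
Since $P$ is optimal for $L_m$,
$$\epsilon_a\le\operatorname{tr}(P_*-P)(L-L_m)\le Y\,\|(P_*-P)(L+\lambda)^{1/2}\|_{HS}.$$
The square of the last norm is at most $2\mathcal R(P)+2\mathcal R_k+2k\lambda\le2\epsilon_a+4\Sigma$. It follows that $\epsilon_a\le2Y^2+2Y\sqrt\Sigma$, and so
$$\mathbb E\epsilon_a\le\Sigma\Big(\frac4{m\lambda}+\frac3{\sqrt{m\lambda}}\Big).$$
By (2), $\Sigma\sim(1+\beta)\mathcal R_k$. Both claims follow from Markov's inequality.

**Part (c).** We have $k\sim N^d/d!$. The ball $\{y\le1\}$ has radius $a=\pi(k/v_d)^{1/d}$, and (2) gives $\mathcal R_k\sim c_0\,d\,v_d\,a^{-\alpha}/\alpha$. By Lemma C.2,
$$\mathcal R(\Pi_{N_0})/\mathcal R_k\to(1-\eta)^{-\alpha}\,\Gamma .$$
Since $k-D_{N_0}\le(d\eta+o(1))k$, the other terms in Corollary C.1 are at most $(C\eta+o(1))\mathcal R_k$, with $C$ independent of $\eta$. Let $\eta\to0$. ∎

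Corollary 4.2 follows from $\mathbb E\sqrt{1-x_1^2}=\pi/4$ and $\mathbb E|\vartheta_1|=1,\ 2/\pi,\ 1/2$ for $d=1,2,3$.

## E Spheres

*Proof of Theorem 4.3.* Let $N$ be maximal with $D_N\le k$. By Fact F.4, each $\Pi_n$ is a leading eigenprojection of $L$, and $\mathcal R_k\asymp k\bar\lambda_k\asymp N^{-\alpha}$.

If $m\bar\lambda_k\to0$, Corollary C.1 gives, with high probability,
$$\mathcal R(P)\le\mathcal R_k+(k-D_{N_0})\bar\lambda_{D_{N_0}}+e^{-N}\le(1+C\eta+o(1))\mathcal R_k .$$
Letting $\eta\to0$ proves the first claim.

Now let $m\bar\lambda_k\to\tau\in(0,\infty)$, and put $n=\lfloor N/4\rfloor$. The expected number of points of $S$ with $|\omega|>n/e^2$ is at most $C\tau k$, with $C$ independent of $\tau$. For small $\tau$, there are at most $k/2$ such points with high probability. Also $D_n\le k/3$ for large $k$. The argument for (8) gives
$$\max_{\omega\in S}\|(I-P)e_\omega\|\le\sqrt m\,e^{-n}=o(1). \tag{9}$$

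Choose an integer $M$ with $\bar\lambda_{Mk}\le\bar\lambda_k/2$ for all $k$, and put $E=I-P_L^{Mk}$. Let $w_j=\|P\phi_j\|^2$, where $\phi_j$ are the eigenfunctions of $L$. Since $\sum_jw_j=k$,
$$\epsilon_a=\sum_{j\le k}(\bar\lambda_j-\bar\lambda_k)(1-w_j)+\sum_{j>k}(\bar\lambda_k-\bar\lambda_j)w_j\ge\tfrac12\bar\lambda_k\operatorname{tr}PE .$$
It suffices to show that $k/\operatorname{tr}PE$ is bounded in probability.

For $T\ge1$, Schur's test for the kernel $T^de^{-T^2|x-x'|^2/4}$ on the sphere gives
$$\int_{|\omega|\le T}|\langle e_\omega,f\rangle|^2d\omega\le CT\|f\|^2.$$
The average of $1-\|Ee_\omega\|^2$ over $T/2\le|\omega|\le T$ is therefore at most $CMk/T^{d-1}$. Take $T$ to be a large constant multiple of $N$, so that this average is at most $1/4$. Then $\|Ee_\omega\|^2\ge1/2$ on at least half of the shell, a set of probability at least $cN^{-\alpha}$ under $p$.

With high probability, at least $c\tau k$ points of $S$ lie in this set. By (9), each satisfies
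$$\|PEe_\omega\|\ge\|Ee_\omega\|^2-\|(I-P)e_\omega\|\ge1/3.$$
Consequently,
$$c\tau k/9\le\operatorname{tr}(EPE\cdot EGE)\le\sqrt{\operatorname{tr}PE}\ \|EGE\|_{HS}.$$
Independence of the $Z_j$ gives $\mathbb E\|EGE\|_{HS}^2\le m^2\bar\lambda_k\mathcal R_k+2m\mathcal R_k=O(k)$. Markov's inequality completes the proof. ∎

## F Auxiliary Results

**Fact F.1 (Taylor remainder).** If $|x|\le a_0$ on the support of $\rho$, the Taylor polynomial of $e_\omega$ of degree $n-1$ has uniform error at most $(ea_0|\omega|/n)^n$. This is at most $e^{-n}$ when $n\ge e^2a_0|\omega|$.

**Fact F.2 (Polynomial inequalities).** Let $q$ be a real polynomial of degree at most $N$, with $N\ge1$. For a convex body $B\subset\mathbb R^d$ and a measurable $E\subset B$ of positive volume,
$$\sup_B|q|\le(4d\,|B|/|E|)^N\sup_E|q|$$
(Brudnyi and Ganzburg, 1973). The absolute values of the coefficients of $q$ sum to at most $C^N\sup_{|x|\le1}|q|$. On the cube or sphere, each $f$ in the range of $\Pi_N$ has a representative of degree at most $N$ with coefficient sum at most $C^N\|f\|$. This follows by expanding in Legendre polynomials or homogeneous harmonic polynomials, and both expansions preserve parity.

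The next lemma uses the support-constraint argument of Calafiore and Campi (2006).

**Lemma F.3.** *Let $l_1,\dots,l_n$ be i.i.d. random linear forms on a real normed space of dimension $D\le n$. Suppose $\mathbb P(|l_1(\psi)|\le\varepsilon\|\psi\|)\le b$ for every $\psi\ne0$. Then, with probability at least $1-2\cdot3^nb^{n-D}$, every $\psi$ satisfies $\max_j|l_j(\psi)|\ge\varepsilon\|\psi\|$.*

*Proof.* Suppose the forms do not span the dual space. Then some $D$ of them have the same span as all of them. A nonzero vector in their common kernel, chosen as a function of those $D$ forms, is annihilated by the other $n-D$. This has probability at most $\binom nDb^{n-D}$.

Otherwise $\{\psi:\max_j|l_j(\psi)|\le1\}$ is a polytope. If the conclusion fails, it has a vertex of norm above $1/\varepsilon$. A vertex is determined by $D$ forms and $D$ signs. Given these, each remaining constraint holds with probability at most $b$. This case has probability at most $2^D\binom nDb^{n-D}$. Finally, $2^D\binom nD\le3^n$. ∎

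**Fact F.4 (Matérn kernels on spheres).** Spherical harmonics of degree $j$ are eigenfunctions of $L$, with eigenvalue of order $(1+j)^{-(d-1)-\alpha}$ (Narcowich et al., 2007). These eigenvalues decrease in $j$. Indeed, a Matérn kernel is a positive mixture of kernels $e^{-t|x-x'|^2}$. By the Funk–Hecke formula, their eigenvalues are proportional to the modified Bessel values $I_{j+d/2-1}(2t)$, which decrease in $j$.
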